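\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\p}{\boldsymbol{p}}
\DeclareMathOperator{\rank}{rank}

\title{How many experimental conditions identify a generic hybrid differential equation model with hidden states?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid models combine mechanistic differential equations with unknown functions learnt from data. Loman, Browning and Baker showed that, once an unknown function of the whole state is added to every equation, the mechanistic terms carry no information and one hidden state destroys identifiability. We show that both obstructions can be removed by observing the system under finitely many constant conditions, with unknown and unpaired initial states. We assume analytic known terms, ideal data and a generic true function. For any structurally observable model whose input--output equations depend on $r$ unknown functions of the whole state, $r+1$ generic conditions force every observable alternative of the same form to differ from the truth, on a dense open set, by one change of state common to all conditions. This number is optimal for $r\ge2$. For additive models with $n$ states, $l<n$ of them observed, and any $K$ distinct known conditions, we obtain an exact criterion. A generic analytic function is identifiable on every region of state space if and only if $Kl>n$ and the differences between the mechanistic terms have no common output-preserving symmetry. The alternatives that we construct for $Kl\le n$ are local. When $Kl<n$ and a rank condition holds, we also construct smooth global ones. We apply the results to tunable linear processes, knock-down screens and the prediction of dosing schedules.
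\end{abstract}

\section{Introduction}

Dynamical systems in the sciences are seldom known in full, and seldom measured in full. Neural ordinary differential equations (ODEs) and hybrid models address the first difficulty by learning missing terms from data~\cite{chen,rackauckas}. The second difficulty determines whether the learnt terms can be interpreted. Loman, Browning and Baker~\cite{lbb} formalised this question as \emph{structural functional identifiability} and found two general obstructions. A \emph{fully augmented} model, $\dot X=f(X)+g(X;p)$ with $f$ unknown, is equivalent to a neural ODE, because $f$ absorbs the mechanistic term $g$. A neural ODE is in turn non-identifiable whenever a state is hidden~\cite[Propositions~3.3 and~3.4]{lbb}. They asked when mechanistic knowledge does constrain the unknown dynamics.

Experiments are usually run under several conditions, such as different doses, flow rates or genetic backgrounds. The parameter $p$ then changes while $f$ does not. It is not evident that this helps when states are hidden. Initial states cannot be measured, so trajectories from different conditions cannot be paired. Each condition determines the dynamics only up to its own change of hidden coordinates, and every new condition brings new unknown functions along with its data. Can finitely many conditions force these coordinate changes to coincide, and how many are needed?

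For finitely many parameters, Sontag bounded the number of experiments required~\cite{sontag}, and Ovchinnikov et al.\ showed how to compute it~\cite{opps}. Busvelle and Gauthier studied the recovery of one unknown function along individual trajectories, which generically requires three outputs~\cite{bg}. If inputs can be switched during an experiment, minimal analytic realisations are unique up to a change of state~\cite{sussmann}. Constant inputs are weaker: they fail to identify generic bilinear systems started from a fixed state~\cite{swm}. In machine learning, variation between environments identifies latent variables under assumptions on their distributions~\cite{khemakhem,ye}, and perturbation experiments have been seen to improve parameter identifiability in neural ODEs~\cite{campo}. We know of no earlier bound on the number of constant conditions needed for arbitrary unknown functions of a partially observed state.

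We make three contributions, all for analytic known terms and almost every true function. First, for non-degenerate hybrid models with $r$ unknown functions of the whole state, $r+1$ generic conditions force the coordinate changes to coincide for every observable alternative. Second, for fully augmented models with $n$ states, $l<n$ observed states and $K$ distinct conditions, the same holds whenever $Kl>n$, with no genericity assumption on the conditions. Third, when $Kl\le n$, no mechanistic term prevents an infinite-dimensional family of local alternatives to a generic analytic $f$. Together, the last two results give an exact criterion for identifiability on every region of state space.

\section{Identifiability across conditions: definition and scope}\label{sec:def}

Consider a model observed under $K$ conditions,
\begin{equation}\label{eq:model}
\dot X=F(X,f(X);p_k),\qquad Y=H(X,f(X);p_k),\qquad k=1,\dots,K.
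\end{equation}
The state lies in $\X\subseteq\R^n$, the parameters $p_k$ lie in $\mathcal P\subseteq\R^m$, and $Y\in\R^l$. Both $\X$ and $\mathcal P$ are open and connected. The maps $F$ and $H$ are known and real analytic on $\X\times\R^r\times\mathcal P$, while $f:\X\to\R^r$ is unknown and smooth ($C^\infty$). We write $\p=(p_1,\dots,p_K)$, and $F_k(x)$ and $H_k(x)$ for the right-hand sides in condition $k$. Vector fields act on functions by directional differentiation, and $\nabla$ denotes the Jacobian.

Fix positive integers $\nu_1,\dots,\nu_l$ with sum $n$, and collect the time derivatives of the outputs in
\[
\Phi_k=\bigl(F_k^{\,j}H_{k,i}\bigr)_{i\le l,\;0\le j<\nu_i}\in\R^n,\qquad
\Gamma_k=\bigl(F_k^{\,\nu_i}H_{k,i}\bigr)_{i\le l}\in\R^l .
\]
A state is \emph{regular} in condition $k$ if $\det\nabla\Phi_k\neq0$ there. Near such a state, put $G_k=\Gamma_k\circ\Phi_k^{-1}$. In the coordinates $\Phi_k$, the model becomes the \emph{input--output equation}
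\begin{equation}\label{eq:io}
\bigl(Y_i^{(\nu_i)}\bigr)_{i\le l}=G_k\bigl((Y_i^{(j)})_{i\le l,\;j<\nu_i}\bigr).
\end{equation}
Let $\delta$ denote the derivative at $\tau=0$ when $f$ is replaced by $f+\tau\varphi$. The sensitivity of Equation~\eqref{eq:io} to $f$ is the linear differential operator
\begin{equation}\label{eq:P}
P_k\varphi=(\delta G_k)\circ\Phi_k=\delta\Gamma_k-\nabla\Gamma_k(\nabla\Phi_k)^{-1}\delta\Phi_k .
\end{equation}
We call the model \emph{non-degenerate} if, for some $f$ and some parameter value, there is a regular state at which this operator is non-zero. This asks that the model be structurally observable and that $f$ affect its input--output equation.

\begin{definition}\label{def:alt}
An \emph{alternative} to $(f,\p)$ is a pair $(\tilde f,\tilde\p)$, with $\tilde f$ smooth on a non-empty open set $V\subseteq\X$, such that in every condition:
\begin{itemize}
\item[(a)] each output of $(\tilde f,\tilde\p)$ started in $V$ agrees, for small $t\ge0$, with some output of $(f,\p)$;
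\item[(b)] $(\tilde f,\tilde\p)$ is observable, in the sense that its regular states are dense in $V$.
\end{itemize}
The alternative is \emph{aligned} if there are a dense open set $V^\circ\subseteq V$ and one local diffeomorphism $\psi:V^\circ\to\X$ such that
\begin{equation}\label{eq:aligned}
\nabla\psi\,\tilde F_k=F_k\circ\psi,\qquad \tilde H_k=H_k\circ\psi,\qquad k=1,\dots,K.
\end{equation}
The function $f$ is \emph{regionally identifiable} if every alternative with $\tilde\p=\p$ has $\tilde f=f$ on $V$.
\end{definition}

In~\cite{lbb,lbb2}, two choices of the unknowns are indistinguishable when they have the same set of output trajectories. This gives (a) with $V=\X$. It also gives (b) if $\tilde f$ is analytic and the true model has regular states in each condition. Indeed, $\tilde\Phi_k(\X)=\Phi_k(\X)$ then has interior, so the analytic function $\det\nabla\tilde\Phi_k$ is not identically zero, by Sard's theorem. Regional identifiability also excludes alternatives defined on only part of the state space.

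We say that a property holds for \emph{almost every $f$} if, for all sufficiently large $d$ and every smooth $\bar f$, it holds for $f=\bar f+q$ for Lebesgue-almost every polynomial map $q$ of degree at most $d$. For \emph{almost every analytic $f$}, we take $\bar f$ analytic. This is the form of genericity used in embedding theory~\cite{syc}. It is imposed only on the true function, never on the alternative.

Section~\ref{sec:general} treats general models, Section~\ref{sec:augmented} determines the threshold for fully augmented ones, and Section~\ref{sec:applications} gives applications. The longer proofs are in Appendix~\ref{app}.

\section{Alignment for general classes of models}\label{sec:general}

\begin{theorem}\label{thm:general}
Suppose that the model in Equation~\eqref{eq:model} is non-degenerate and that $K\ge r+1$. Then, for almost every $\p$ and almost every $f$, every alternative is aligned.
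\end{theorem}

The unknown functions may enter the dynamics and the observation map in any analytic way, and the alternative may use different parameter values. An aligned alternative locally reproduces the outputs even when conditions are switched mid-experiment, although no such experiment was observed.

The proof counts Taylor coefficients, an idea that goes back to Poincar\'e~\cite{poincare}. One state of the alternative corresponds to $K$ true states, one for each condition. If these do not all coincide, the input--output equations draw on Taylor coefficients of $f$ at several points. They then have more freedom than the coefficients of $\tilde f$ at one point can supply.

Fix an order $N$, and put $M=N+n+1$ and $\beta_N=\binom{N+n}{n}$, so that $\beta_M/\beta_N\to1$ as $N\to\infty$. Let $w=j^Mf(x)\in\R^{r\beta_M}$ be the $M$-jet of $f$, that is, its derivatives at $x$ up to order $M$. We call $(x,w)$ regular if $x$ is regular in all $K$ conditions. For such $(x,w)$ and $S\subseteq\{1,\dots,K\}$, define
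\[
\mathcal G_S(x,w,\p)=\bigl(\Phi_k(x),\,j^NG_k(\Phi_k(x))\bigr)_{k\in S},
\]
and let $T_S(x,w,\p)$ be the matrix of the linear map
\[
j^M\varphi(x)\longmapsto\bigl(j^N(P_k\varphi)(x)\bigr)_{k\in S}.
\]
We omit $S$ when it contains all conditions. All entries of $\mathcal G_S$ and $T_S$ are analytic functions of $(x,w,\p)$ divided by powers of the $\det\nabla\Phi_k$. By the chain rule, $j^M\varphi(x)$ lies in the kernel of $\partial_w\mathcal G_S$ exactly when it lies in that of $T_S$ and $\delta\Phi_k(x)=0$ for $k\in S$. Hence
\begin{equation}\label{eq:ranks}
\rank T_S\le\rank\partial_w\mathcal G_S\le\rank T_S+Kn .
\end{equation}
Let $\rho(S;\p)$ be the largest rank of $T_S$ over regular $(x,w)$. Its maximum over $\p$ depends only on $c=|S|$, and we denote it by $\rho_c$.

\begin{lemma}\label{lem:count}
Let $K\ge2$, and let $\p$ admit a regular $(x,w)$. Suppose that, for some $N$, every partition of $\{1,\dots,K\}$ into $s\ge2$ non-empty sets $S_1,\dots,S_s$ satisfies
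\begin{equation}\label{eq:excess}
\sum_{a=1}^s\rho(S_a;\p)-\rho_K>(2K+1)n+Km .
\end{equation}
Then, for almost every $f$, every alternative is aligned.
\end{lemma}

The lemma is proved in Appendix~\ref{app:count}. To apply it, we use the diminishing returns of additional conditions. A related stabilisation argument for parameters appears in~\cite{opps}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Outside the zero set of a non-zero analytic function of $(x,w,\p)$, the point $(x,w)$ is regular and every $T_S$ has rank $\rho_{|S|}$. Thus $\rho(S;\p)=\rho_{|S|}$ for all $S$, for almost every $\p$. The rank of a union of sets of rows is submodular, so $\rho_{c+1}+\rho_{c-1}\le2\rho_c$, with $\rho_0=0$. This concavity gives
\[
\sum_a\rho_{|S_a|}\ge\rho_{|S_1|}+\rho_{K-|S_1|}\ge\rho_1+\rho_{K-1},
\qquad \rho_K-\rho_{K-1}\le\rho_K/K .
\]
For almost every $\p$ we therefore have
\begin{equation}\label{eq:concave}
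\sum_a\rho(S_a;\p)-\rho_K\ge\rho_1-\rho_K/K .
\end{equation}

By non-degeneracy, we can choose $f$, a parameter value and a regular state near which some row of $P_1$ has constant order and non-zero principal symbol. Composing this row on the left with a non-zero constant-coefficient operator multiplies its symbol by a non-zero polynomial. Its derivatives up to order $N$ are therefore independent, and $\rho_1\ge\beta_N$. Counting columns gives $\rho_K\le r\beta_M$. Since $K>r$, the right-hand side of Equation~\eqref{eq:concave} tends to infinity with $N$, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Fully augmented systems of ODEs}\label{sec:augmented}

We now consider
\begin{equation}\label{eq:augmented}
\dot X=f(X)+g_k(X),\qquad Y=(X_1,\dots,X_l),\qquad 1\le l<n,
\end{equation}
where $f:\X\to\R^n$ is unknown and $g_k=g(\,\cdot\,;p_k)$ for a known analytic $g$. We call $(g_1,\dots,g_K)$ the \emph{design}, and assume throughout this section that its members are distinct functions. We choose each $\nu_i$ to be $\lfloor n/l\rfloor$ or $\lceil n/l\rceil$.

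\subsection{Above the threshold}

\begin{theorem}\label{thm:above}
If $Kl>n$ then, for almost every $f$, every alternative for the model in Equation~\eqref{eq:augmented} is aligned. Specifically, on a dense open subset of $V$ there is a local diffeomorphism $\psi$ that fixes the observed coordinates and satisfies
\begin{align}
\nabla\psi\,(\tilde g_k-\tilde g_1)&=(g_k-g_1)\circ\psi,\qquad k=2,\dots,K,\label{eq:sym}\\
\tilde f&=(\nabla\psi)^{-1}(f+g_1)\circ\psi-\tilde g_1 .\label{eq:ftilde}
\end{align}
\end{theorem}

Equation~\eqref{eq:sym} involves neither $f$ nor $\tilde f$, so the remaining ambiguity can be found from the mechanistic terms alone.

For the proof, label the coordinates by pairs $(i,j)$ with $0\le j<\nu_i$, where $(i,0)$ is the $i$th observed coordinate. By analyticity, there is a point $x_*$ at which the vectors $b_k=g_k(x_*)$ are distinct. Define the constant-coefficient operator
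\begin{equation}\label{eq:P0}
(P^0u)_{k,i}=\sum_{j=0}^{\nu_i-1}(b_k\cdot\nabla)^{\nu_i-1-j}u_{i,j},
\end{equation}
and form $T^0$ from $P^0$ in the same way as $T$ from $P=(P_k)_k$. The next lemma is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
For every $K$ and $N$, regular jets exist, and every submatrix of $T$ attains, at some regular jet, at least the rank of the corresponding submatrix of $T^0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
The symbol of $P^0$ is block diagonal. Its $i$th block is a Vandermonde matrix with $\nu_i$ columns in the distinct linear forms $b_k\cdot\eta$. Any set of at most $\nu_i$ of its rows is independent over $\R[\eta]$, so all derivatives of those rows are independent over $\R$. By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:vandermonde}
\rho(S;\p)\ge\rank T^0_S\ge\beta_N\sum_i\min(|S|,\nu_i)=\beta_N\min(l|S|,n).
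\end{equation}
Consider a partition into at least two sets. If $l|S_a|<n$ for all $a$, the minima on the right sum to $Kl\ge n+1$. Otherwise one of them is $n$ and the others are positive. The left-hand side of Equation~\eqref{eq:excess} is thus at least $(n+1)\beta_N-n\beta_M$, which tends to infinity. Lemma~\ref{lem:count} gives alignment, and Equations~\eqref{eq:sym}--\eqref{eq:ftilde} restate Equation~\eqref{eq:aligned}.
\end{proof}

Requirement (a) of Definition~\ref{def:alt} makes the same initial states available in every condition. It would not be enough to ask only that $\tilde f$ reproduce all true outputs. On $\X=\R^n$, one could compress a hidden coordinate to place $K$ copies of the state space in disjoint slabs, and use the $k$th slab to imitate condition $k$.

\subsection{At and below the threshold}

\begin{theorem}\label{thm:below}
For the model in Equation~\eqref{eq:augmented}, with $\tilde\p=\p$, the following hold.
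\begin{itemize}
\item[(i)] Let $Kl\le n$. For almost every analytic $f$, and every $x_0$ in a dense open subset of $\X$, there are analytic functions $\tilde f$ near $x_0$ for which $x_0$ is regular and
\[
\tilde\Phi_k(x_0)=\Phi_k(x_0),\qquad\tilde G_k=G_k\ \text{near }\Phi_k(x_0),\qquad k=1,\dots,K.
\]
They form an infinite-dimensional family: there is an infinite set of Taylor coefficients of $\tilde f$, any finite number of which can be prescribed arbitrarily.
\item[(ii)] Let $Kl<n$. Suppose that the $(K-1)l$ observed components of $g_2-g_1,\dots,g_K-g_1$ have, at some point, linearly independent gradients with respect to the hidden coordinates. Then, for almost every $f$, there are uncountably many smooth $\tilde f$ on $\X$ that equal $f$ outside a ball and have exactly the same set of output trajectories as $f$ in every condition.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:local} and~\ref{app:global}. Part~(i) holds for every design, so no mechanistic term can lower the threshold for regional identifiability. Part~(ii) gives non-identifiability in the global sense of~\cite{lbb}. With $l=1$ and $K<n$, its hypothesis holds, for example, when $g_1=0$ and condition $k\ge2$ converts $X_k$ into $X_1$ at a linear rate.

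\subsection{An exact criterion}

A \emph{symmetry} of the design is a diffeomorphism between open subsets of $\X$ that fixes the observed coordinates and preserves every vector field $g_k-g_1$. The design is \emph{rigid} if its only symmetries are identity maps.

\begin{corollary}\label{cor:iff}
For almost every analytic $f$, the function $f$ in Equation~\eqref{eq:augmented} is regionally identifiable if and only if $Kl>n$ and the design is rigid.
\end{corollary}

The proof is in Appendix~\ref{app:iff}. With one observed variable and a rigid design, the number of conditions required is exactly $n+1$.

\section{Applications}\label{sec:applications}

\subsection{A tunable linear process}

Let $g(X;p)=pAX$, and write $Y=CX$. Assume that $A$ is known, that $\operatorname{tr}A\ne0$, and that the rows of $C,CA,\dots,CA^{n-1}$ span $\R^n$. An example is a conversion chain $X_n\to\dots\to X_1\to\varnothing$ with a common tunable rate, observed at $X_1$.

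\begin{proposition}\label{prop:linear}
If the rates $p_k$ are distinct and $Kl>n$ then, for almost every $f$, the alternatives are exactly
\[
\tilde p_k=p_k-\sigma,\qquad\tilde f(x)=f(x)+\sigma Ax,\qquad\sigma\in\R .
\]
\end{proposition}

\begin{proof}
These choices leave every $F_k$ unchanged. Conversely, take $\psi$ from Theorem~\ref{thm:above}. Since $A\psi\not\equiv0$, Equation~\eqref{eq:sym} shows that the ratios $(\tilde p_k-\tilde p_1)/(p_k-p_1)$ have a common value $\alpha$, with $\alpha\nabla\psi(z)Az=A\psi(z)$. Differentiating $C\psi(z)=Cz$ repeatedly along $\alpha Az$ gives
\[
CA^j\psi(z)=\alpha^jCA^jz,\qquad j\ge0 .
\]
Thus $\psi(z)=Lz$ for an invertible matrix $L$, and $\alpha A=L^{-1}AL$. Taking traces gives $\alpha=1$, and hence $\psi(z)=z$. Equation~\eqref{eq:ftilde} and continuity complete the proof.
\end{proof}

This ambiguity is also present when all states are observed~\cite[Proposition~3.3]{lbb}, and knowing one rate removes it. The same calculation shows that the design is rigid for every $K\ge2$. Now take $l=1$ and $K=n=r$, with any distinct rates. The alternatives $\tilde f\ne f$ of Theorem~\ref{thm:below}(i) cannot be aligned. Hence $r+1$ cannot be replaced by $r$ in Theorem~\ref{thm:general}, for any $r\ge2$.

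\subsection{Knock-down screens}

Consider $n\ge2$ species on $\X=(0,\infty)^n$ with entirely unknown kinetics $f$, of which only $X_1$ is observed. We use a control condition, $g=0$, and $n$ conditions $g=-\theta_iX_ie_i$, in which species $i$ is degraded at an additional known rate $\theta_i>0$.

\begin{proposition}
For almost every analytic $f$, every analytic $\tilde f$ on $\X$ with the same outputs in these $n+1$ conditions has the form $\tilde f(z)=\Lambda^{-1}f(\Lambda z)$, where $\Lambda$ is a positive diagonal matrix with $\Lambda_{11}=1$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:sym} reads $z_i\partial_i\psi=\psi_ie_i$ for each $i$. On a ball in $V^\circ$, this gives $\psi(z)=\Lambda z$. Equation~\eqref{eq:ftilde} gives the formula on that ball, and it extends by analyticity.
\end{proof}

One reporter therefore determines generic kinetics up to the units of the hidden species.

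\subsection{Predicting dosing schedules}

Finally, suppose that the effects of $m\ge1$ inputs are also unknown:
\begin{equation}\label{eq:dose}
\dot X=f_0(X)+\sum_{a=1}^mu_af_a(X),\qquad Y=(X_1,\dots,X_l),\qquad l<n .
\end{equation}
In condition $k$, the dose $u=p_k\in\R^m$ is known and constant. We choose the $\nu_i$ as in Section~\ref{sec:augmented}.

\begin{proposition}
Let $(K-1)l>mn$. For almost every $\p$ and almost every analytic $f=(f_0,\dots,f_m)$, every analytic alternative with $\tilde\p=\p$ is aligned. For each $z\in V^\circ$, its output from $z$ equals the true output from $\psi(z)$ under every piecewise constant schedule $u(t)$, for as long as both solutions exist.
\end{proposition}

\begin{proof}
Varying only $f_0$ at dose zero gives $\rho_1\ge l\beta_N$, by Equation~\eqref{eq:vandermonde}. In the coordinates $\Phi_1$, the system is specified by the $l$ components of $G_1$ and the $mn$ components of the transformed fields $f_1,\dots,f_m$. For fixed $\p$, the map $\mathcal G$ thus factors smoothly through $\Phi_1(x)$ and the $M$-jets of these functions. Equation~\eqref{eq:ranks} gives $\rho_K\le n+(l+mn)\beta_M$. Since $Kl>l+mn$, Equation~\eqref{eq:concave} and Lemma~\ref{lem:count} give alignment.

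As $K>m+1$, almost every set of doses affinely spans $\R^m$, so $\psi$ carries each $\tilde f_a$ to $f_a$. For a schedule with durations $t_1,\dots,t_j$, the difference between the two final outputs is analytic in the durations and vanishes near the origin. Any admissible durations can be joined to the origin by shrinking $t_j$, then $t_{j-1}$, and so on. The difference therefore vanishes throughout.
\end{proof}

For one drug and one observed variable, $n+2$ generic constant doses suffice.

\section{Discussion}

Under a single condition, the mechanistic term of a fully augmented model is absorbed by the unknown function. Under several conditions, the differences between the mechanistic terms cannot be absorbed. Each condition supplies $l$ functions of $n$ variables, while $f$ consists of $n$ such functions. Once $Kl>n$, the surplus generically forces all conditions to share one set of hidden coordinates. This separates two tasks in experimental design: there must be enough conditions, and their differences must leave no unwanted symmetry.

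Our results concern ideal data and a known number of states, and they give no stability estimate. The true function is generic among functions of the whole state, so a particular sparse or linear system may be exceptional. We have also not settled the global version of the threshold in every case. When $Kl=n$, or when the rank condition of Theorem~\ref{thm:below}(ii) fails, our alternatives exist only near a point. Whether they can be extended to the whole state space remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $\Pi$ be the space of polynomial maps of degree at most $d$, where $d\ge K(M+1)$, and let $f=\bar f+q$ with $q\in\Pi$. The $M$-jets of $q$ at $s\le K$ distinct points can be prescribed independently. To alter the jet at one point only, multiply a polynomial of degree at most $M$ by the $(M+1)$th powers of affine functions that vanish at the other points but not at that one.

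\medskip\noindent\textit{Step 1: removing degenerate states.}
Let $W$ be the open set of regular $(x,w)$ at which every $T_S$ has rank $\rho(S;\p)$. Its complement lies in the zero set of a non-zero analytic function, and so is null. The map $(x,q)\mapsto(x,j^Mf(x))$ is a submersion. By Fubini's theorem, for almost every $q$ the open set
\[
\X^\circ=\{x\in\X:(x,j^Mf(x))\in W\}
\]
has null complement in $\X$.

\medskip\noindent\textit{Step 2: one state cannot imitate several.}
Let $\Sigma$ be the image of $\mathcal G$, taken over all parameter values and all regular $(x,w)$. By the Sard--Federer theorem, a smooth map whose rank never exceeds $\sigma$ has an image of Hausdorff dimension at most $\sigma$~\cite[Theorem~3.4.3]{federer}. Equation~\eqref{eq:ranks} therefore gives
\[
\dim\Sigma\le\rho_K+(K+1)n+Km .
\]
For a partition with $s\ge2$, define
\[
E(q,x^1,\dots,x^s)=\bigl(\mathcal G_{S_a}(x^a,j^Mf(x^a),\p)\bigr)_{a\le s}
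\]
on the open set where the $x^a$ are distinct and $(x^a,j^Mf(x^a))\in W$. Ordering its components by condition, we regard $E$ as having the same target space as $\mathcal G$. By the interpolation property and Equation~\eqref{eq:ranks}, it has rank at least $R=\sum_a\rho(S_a;\p)$ everywhere. Locally, $R$ of its components form a submersion, so a countable covering gives
\[
\dim E^{-1}(\Sigma)\le\dim\Pi+sn-R+\dim\Sigma<\dim\Pi,
\]
where the last inequality is Equation~\eqref{eq:excess}. The projection of $E^{-1}(\Sigma)$ to $\Pi$ is null. Fix $q$ outside these finitely many null sets and that of Step~1.

\medskip\noindent\textit{Step 3: matching states in one condition.}
Let $(\tilde f,\tilde\p)$ be any alternative. Call $x\in\X^\circ$ a \emph{$k$-partner} of $z\in V$ if $z$ is regular for the alternative in condition $k$, $\tilde\Phi_k(z)=\Phi_k(x)$, and the germs $\tilde G_k$ and $G_k$ defined by $z$ and $x$ coincide. The local diffeomorphism $\Phi_k^{-1}\circ\tilde\Phi_k$ then assigns $k$-partners to all nearby states. By Equation~\eqref{eq:io}, it satisfies Equation~\eqref{eq:aligned} for this $k$. In particular, the set $V_k$ of states with a $k$-partner is open.

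To see that $V_k$ is dense, take a non-empty open $U\subseteq V$. By (b), we may shrink it so that $\tilde\Phi_k$ is a diffeomorphism on $U$. The set $\Phi_k(\X\setminus\X^\circ)$ is a countable union of compact null sets, so its preimage in $U$ is meagre. Cover $\X^\circ$ by countably many compact balls $B\subset\X^\circ$ near which $\Phi_k$ is a diffeomorphism. By (a), every $z\in U$ outside the meagre set belongs to one of the relatively closed sets
\[
\{z\in U:(\tilde\Phi_k,\tilde\Gamma_k)(z)\in(\Phi_k,\Gamma_k)(B)\}.
\]
By Baire's theorem, one of them has non-empty interior. On the image of that interior $\tilde G_k=G_k$, so its points have $k$-partners.

\medskip\noindent\textit{Step 4: alignment.}
Let $z\in V^\circ=\bigcap_kV_k$, and choose any $k$-partner $x_k$ for each $k$. If the $x_k$ were not all equal, grouping equal ones would give a partition with $s\ge2$ for which
\[
E(q,x^1,\dots,x^s)=\mathcal G(z,j^M\tilde f(z),\tilde\p)\in\Sigma,
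\]
contrary to Step~2. Since $K\ge2$ and the choices were arbitrary, $z$ has exactly one partner $\psi(z)$, the same for every $k$. Locally $\psi=\Phi_k^{-1}\circ\tilde\Phi_k$ for each $k$, which proves Equation~\eqref{eq:aligned}.\qed

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Put $x=x_*+\varepsilon^nz$ and $f(x)=\varepsilon Jz$, where $(Jz)_{i,j}=z_{i,j+1}$ and $z_{i,\nu_i}=0$. Passing to the coordinates $z$, the outputs $z_{i,0}$ and the time $t/\varepsilon^n$ multiplies the rows and columns of $T$ by non-zero constants. In these variables
\[
F_k=b_k+\varepsilon Jz+O(\varepsilon^n).
\]
Here and below, error bounds hold near $z=0$ for every fixed derivative. By induction,
\[
F_k^{\,j}z_{i,0}=\varepsilon^jz_{i,j}+\text{constant}+O(\varepsilon^n),\qquad0\le j\le\nu_i .
\]
Only exponents $j\le n-1$ occur in $\Ph_k$. For small $\varepsilon>0$ the origin is therefore regular, with $(\nabla\Phi_k)^{-1}=O(\varepsilon^{1-n})$ and $\nabla\Gamma_k=O(\varepsilon^n)$.

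Rescale the columns again by setting $\varphi_{i,j}=\varepsilon^{-j}u_{i,j}$. As operators acting on $u$,
\[
\delta\bigl(F_k^{\,j}z_{i,0}\bigr)
=\sum_{h<j}F_k^{\,j-1-h}\bigl(\varphi\cdot\nabla(F_k^{\,h}z_{i,0})\bigr)
=\sum_{h<j}(b_k\cdot\nabla)^{j-1-h}u_{i,h}+O(\varepsilon).
\]
Equation~\eqref{eq:P} now shows that the rescaled $P$ is $P^0+O(\varepsilon)$. Every non-zero minor of $T^0$ thus gives a non-zero minor of $T$ for small $\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:below}(i)}\label{app:local}

Introduce variables $u^a_\alpha$ for the derivatives $\partial^\alpha f_a$ of the components of the unknown function. Let $\mathcal R_0$ be the integral domain of polynomials in these variables with coefficients analytic on $\X$. Let $\KK$ be its fraction field, with total derivatives $D_1,\dots,D_n$. Then $P$ is a $Kl\times n$ matrix over the ring $\KK[D]$ of differential operators. Its rows $P_\mu$ generate a left submodule $\mathcal M\subseteq\KK[D]^n$.

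Identify the basis element $D^\alpha e_a$ of $\KK[D]^n$ with $u^a_\alpha$. Rank these variables first by their order $|\alpha|$, then lexicographically by $\alpha$, and then by $a$. A variable is \emph{principal} if it is the highest one in some non-zero element of $\mathcal M$, and \emph{parametric} otherwise. Derivatives of principal variables are principal.

\medskip\noindent\textit{Step 1: there are infinitely many parametric variables.}
As $Kl\le n$, we have $K\le\nu_i$ for all $i$. The rows of $T^0$ are then independent for every $N$. By Lemma~\ref{lem:limit}, all the $D^\alpha P_\mu$ are independent over $\KK$.

The number of principal variables of order at most $h$ is the dimension of $\mathcal M_{\le h}$, the space of elements of $\mathcal M$ of order at most $h$. For large $N$, this space lies in the row span of $T$. Its dimension is then the number of rows of $T$ minus the rank of the columns of order greater than $h$. Lemma~\ref{lem:limit} gives $\dim\mathcal M_{\le h}\le\dim\mathcal M^0_{\le h}$, where $\mathcal M^0$ is the $\R[D]$-module generated by the rows of $P^0$. Jets of solutions of $P^0u=0$ are annihilated by $\mathcal M^0$. It therefore suffices to find infinitely many independent polynomial solutions.

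Choose $i$ and $\eta\ne0$ so that the numbers $b_k\cdot\eta$ take fewer than $\nu_i$ values. If $Kl<n$, take $\nu_i>K$. If $Kl=n$, then $K\ge2$, and we take $\eta$ orthogonal to $b_1-b_2$. Let $\sum_jc_j\lambda^{\nu_i-1-j}$ be a non-zero polynomial vanishing at those values. For any univariate polynomial $\chi$, setting $u_{i,j}=c_j\chi^{(j)}(\eta\cdot z)$, with the other blocks zero, gives a solution.

\medskip\noindent\textit{Step 2: a finite genericity condition.}
By Dickson's lemma, all principal variables are derivatives of finitely many minimal ones, $v_1,\dots,v_s$. For each $v_j$, choose an element of $\mathcal M$ with highest term $v_j$ and leading coefficient one, and express it in terms of the $D^\alpha P_\mu$. Let $Q\in\mathcal R_0\setminus\{0\}$ be a multiple of all the denominators used and of each $\det\nabla\Phi_k$, and put $\mathcal R=\mathcal R_0[1/Q]$. Differentiation and induction on the ranking give, for every principal $v$, an identity
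\begin{equation}\label{eq:reduce}
v-\sum_{v'}c_{v'}v'=\sum_{\alpha,\mu}a_{\alpha\mu}D^\alpha P_\mu,\qquad c_{v'},\,a_{\alpha\mu}\in\mathcal R,
\end{equation}
where $v'$ runs over the parametric variables below $v$. Hence the $D^\alpha P_\mu$ and the parametric variables span $\mathcal R[D]^n$ over $\mathcal R$. They are independent over $\KK$, so they form a basis, and they remain a basis after evaluation at any jet with $Q\ne0$.

For almost every analytic $f$, the function $Q$ is non-zero at the jet of $f$ for all $x_0$ in a dense open set. Fix such an $f$ and $x_0$.

\medskip\noindent\textit{Step 3: the nonlinear equations.}
With the true $G_k$ held fixed, we must solve the partial differential equations
\[
\mathcal E_k[u]:=\Gamma_k[u]-G_k(\Phi_k[u])=0,\qquad k=1,\dots,K,
\]
where the brackets indicate that $u$ replaces $f$. Let $\mathcal O$ be the ring of analytic germs, at the infinite jet of $f$ at $x_0$, that depend on $x$ and finitely many $u^a_\alpha$. Let $I\subset\mathcal O$ be the ideal generated by all $D^\alpha\mathcal E_\mu$. For $\theta\in\mathcal O$, write
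\[
\ell(\theta)=\sum_{a,\alpha}\frac{\partial\theta}{\partial u^a_\alpha}D^\alpha e_a,
\qquad\text{so that}\qquad \ell(D_i\theta)=D_i\,\ell(\theta).
\]
Total differentiation of $\mathcal E_k$ gives $(\nabla G_k)\circ\Phi_k\equiv\nabla\Gamma_k(\nabla\Phi_k)^{-1}$ modulo $I$. By Equation~\eqref{eq:P},
\begin{equation}\label{eq:congruence}
\ell(D^\alpha\mathcal E_\mu)\equiv D^\alpha P_\mu\pmod I .
\end{equation}
It follows from Step~2 that $x$, the parametric variables and the $D^\alpha\mathcal E_\mu$ have independent differentials at the base point. Any finite set of the $D^\alpha\mathcal E_\mu$ therefore cuts out a manifold germ $Z$, in a jet space of sufficiently high order, on which $x$ and the parametric variables are part of a coordinate system. This has two consequences.

First, an element of $I$ that depends only on $x$ and parametric variables is zero, because it vanishes on some such $Z$.

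Second, let $v$ be principal. Include enough equations in the definition of $Z$ that, for all $(\alpha,\mu)$ occurring in Equation~\eqref{eq:reduce}, $D^\alpha\mathcal E_\mu$ vanishes on $Z$ and Equation~\eqref{eq:congruence} is an equality there. On $Z$, the form $dv-\sum c_{v'}\,dv'$ is then a combination of the $dx_i$. Thus $v=\Psi_v$ on $Z$, for an analytic function $\Psi_v$ of $x$ and the parametric variables below $v$. The equations of $Z$ have independent differentials, so $v-\Psi_v\in I$.

\medskip\noindent\textit{Step 4: analytic solutions.}
Consider the finite system
\begin{equation}\label{eq:orthonomic}
v_j=\Psi_{v_j},\qquad j=1,\dots,s .
\end{equation}
It is \emph{orthonomic}: it expresses distinct derivatives through $x$ and lower-ranked parametric ones. Repeated substitution from these equations and their derivatives reduces any element of $\mathcal O$ to a function of $x$ and parametric variables, without changing its class modulo $I$. By the first consequence above, every element of $I$ reduces to zero. In particular, all conditions obtained by cross-differentiating Equation~\eqref{eq:orthonomic} reduce to zero, so the system is \emph{passive}. Likewise, each $\mathcal E_\mu$ is a finite $\mathcal O$-linear combination of derivatives of the $v_j-\Psi_{v_j}$.

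Riquier's theorem~\cite{riquier}, \cite[Chapter~VIII]{ritt} states that a passive orthonomic analytic system, with a ranking as above, has a unique analytic solution with prescribed parametric derivatives at $x_0$. The prescribed values must lie in the domain of the right-hand sides and define convergent Taylor series.

Prescribe the values taken by $f$, except that finitely many of order greater than $h$ are chosen arbitrarily. The resulting series converge, being subseries of those of $f$ plus polynomials. By induction on the ranking, the solution $\tilde f$ has the same $h$-jet as $f$ at $x_0$. For a sufficiently large fixed $h$, it therefore satisfies $\mathcal E_k[\tilde f]=0$ near $x_0$, is regular at $x_0$, and has $\tilde\Phi_k(x_0)=\Phi_k(x_0)$. Step~1 supplies infinitely many parametric derivatives of order greater than $h$.\qed

\subsection{Proof of Theorem~\ref{thm:below}(ii)}\label{app:global}

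We follow Gromov's strategy of inverting a linearised problem by a differential operator and then applying a Nash--Moser theorem~\cite[Section~2.3]{gromov}. We retain the field $\KK$ from Appendix~\ref{app:local}. Call a vector field \emph{vertical} if its observed components vanish. With $[v,\xi]=\nabla\xi\,v-\nabla v\,\xi$, define
\[
\mathcal L_f(\omega,\xi_1,\dots,\xi_K)=\bigl(\omega-[F_k,\xi_k]\bigr)_{k\le K},
\]
where $\omega$ is any vector field and the $\xi_k$ are vertical.

\medskip\noindent\textit{Step 1: a family in the kernel.}
Let $\Omega_k$ be the Jacobian of the observed components of $F_k$ with respect to the hidden coordinates. Since $Kl<n$, the hypothesis lets us choose a set $\mathcal H$ of $(K-1)l+1$ hidden coordinates on which the stacked matrix $(\Omega_k-\Omega_1)_{k\ge2}$ has full row rank over $\KK$. Allow $\omega$ to have only observed components and components in $\mathcal H$. Then $\mathcal L_f=0$ consists of $Kn$ equations in $Kn+1$ unknowns. The ring $\KK[D]$ is a Noetherian domain, and hence an Ore domain. There is therefore a non-zero solution in which $\omega$ and the $\xi_k$ are operators over $\KK[D]$ applied to an arbitrary scalar function $\chi$.

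The $\xi_k$ are not all zero. Let $\kappa$ be their largest order, let $\hat\xi_k(\eta)$ be their symbols of order $\kappa$, and put $s_k=\eta\cdot F_k$. The symbol of $\omega$ of order $\kappa+1$ is $\hat\omega=s_k\hat\xi_k$, for every $k$. It is non-zero and supported on $\mathcal H$. The observed part of $\omega$ equals $-\Omega_k\xi_k$ for every $k$, so
\[
\bigl((s_1/s_k)\Omega_k-\Omega_1\bigr)\hat\omega=0,\qquad k=2,\dots,K .
\]
Restricted to $\mathcal H$, these rows and the row $\eta$ form a square matrix. Its determinant is not identically zero. To see this, choose $\eta$ outside the row span of $(\Omega_k-\Omega_1)_{k\ge2}$ on $\mathcal H$, and let the value of $f$ tend to infinity, with its derivatives fixed, so that $s_1/s_k\to1$. Consequently $\eta\cdot\hat\omega(\eta)\not\equiv0$.

\medskip\noindent\textit{Step 2: a right inverse.}
Differentiating the identities $\omega=[f+g_k,\xi_k]$ with respect to $f$, in a direction $\varphi$, gives
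\[
\mathcal L_f(\delta\omega,\delta\xi_1,\dots,\delta\xi_K)=\bigl([\varphi,\xi_k]\bigr)_k .
\]
Here $\delta\omega$ and the vertical fields $\delta\xi_k$ are bilinear differential expressions in $(\varphi,\chi)$ with coefficients in $\KK$. Substitute $\chi=e^{\tau\eta\cdot x}$ and $\varphi=e^{-\tau\eta\cdot x}v$, for a constant $\eta\in\R^n$ and an arbitrary vector field $v$. The exponentials cancel, leaving polynomials in $\tau$. The coefficient of $\tau^{\kappa+1}$ gives an operator $S_\eta$ over $\KK[D]$ with
\[
\mathcal L_fS_\eta v=\Bigl(\frac{(\eta\cdot v)\,\hat\omega+(\eta\cdot\hat\omega)\,v}{s_k(\eta)}\Bigr)_k .
\]
The numerator is a linear map of $v$ with determinant $2(\eta\cdot\hat\omega)^n$.

The linear forms $s_k$ are pairwise non-proportional over $\KK$, since $n\ge2$ and the $g_k$ are distinct. Their reciprocals are thus linearly independent. We can therefore choose $\eta^1,\dots,\eta^K\in\R^n$ such that the matrix $(1/s_k(\eta^j))_{k,j}$ and all $K$ numerator maps are invertible over $\KK$. Combining the $S_{\eta^j}$ with these inverses gives a right inverse of $\mathcal L_f$ over $\KK[D]$.

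\medskip\noindent\textit{Step 3: the nonlinear problem.}
For almost every $f$, there is a closed ball $B\subset\X$ on which all the denominators above, and one coefficient of $\hat\omega$, are non-zero. Let $C_0^\infty(B)$ denote the smooth functions supported in $B$. Take a small vector field $\varphi$ and small vertical fields $v_k$, all with components in $C_0^\infty(B)$. Then $\sigma_k=\mathrm{id}+v_k$ is a diffeomorphism of $\X$. Define
\[
\mathcal N(\varphi,v_1,\dots,v_K)=\bigl(\sigma_k^*(F_k+\varphi)-F_k\bigr)_k,
\]
where $\sigma_k^*$ denotes pull-back. Its derivative in the direction $(\omega,\xi_1\circ\sigma_1,\dots,\xi_K\circ\sigma_K)$ is $\mathcal L_{f+\varphi}(\omega,\xi_1,\dots,\xi_K)$, with the $k$th component pulled back by $\sigma_k$.

The space $C_0^\infty(B)$ is tame, and differential operators, composition and inversion of diffeomorphisms are smooth tame maps~\cite[Sections~II.1.3, II.2.2 and~II.2.3]{hamilton}. Step~2 therefore gives a smooth tame family of right inverses for the derivative of $\mathcal N$ near zero.

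Choose $\chi\in C_0^\infty(B)$ for which the field $\omega$ of Step~1 is non-zero, and a point evaluation $\lambda$ of one component with $\lambda(\omega)\ne0$. The extended map $(\mathcal N,\lambda(\varphi))$ also has a smooth tame family of right inverses for its derivative near zero. Indeed, we can adjust the last component by adding a multiple of the kernel element of Step~1, formed from $\chi$ and $f+\varphi$.

A smooth tame map between tame spaces with this property is locally surjective~\cite[Theorem~III.1.1.3]{hamilton}. Hence $\mathcal N=0$ has solutions with every sufficiently small value of $\lambda(\varphi)$. For each of these, $\sigma_k$ fixes the observed coordinates and maps the trajectories of $F_k$ bijectively onto those of $F_k+\varphi$. The functions $\tilde f=f+\varphi$ are as required.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}\label{app:iff}

If $Kl\le n$, Theorem~\ref{thm:below}(i) gives alternatives different from $f$. Suppose that $Kl>n$. If the design is rigid and $\tilde\p=\p$, Equation~\eqref{eq:sym} forces $\psi$ to be the identity. Then $\tilde f=f$ on $V^\circ$, and hence on $V$.

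If instead $\psi$ is a symmetry other than an identity map, Equation~\eqref{eq:ftilde} with $\tilde\p=\p$ defines an alternative on its domain $V$. Suppose that $\tilde f=f$ on $V$. For every $z$ in the dense set $V\cap\X^\circ\cap\psi^{-1}(\X^\circ)$, both $z$ and $\psi(z)$ are then partners of $z$. Step~4 of Appendix~\ref{app:count} gives $\psi(z)=z$, so $\psi$ is the identity by continuity, a contradiction.\qed

\end{document}
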